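# Nearly Optimal Approximation of Sparse Hermitian Matrices by Positive Semidefinite Matrices using Few Cholesky Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized algorithm is presented that approximates a Hermitian $n\times n$ matrix by a positive semidefinite matrix with the same sparsity pattern, bounded or prescribed diagonal values, and a prescribed lower bound on the eigenvalues. With high probability, its error in the Frobenius norm is at most $1+\varepsilon$ times the smallest possible error.

Suppose that $\varepsilon$ is fixed, that the number of nonzeros per row is bounded, and that the diagonal bounds of neighbouring indices are comparable, as they are for correlation matrices. Given the initial constraint violation to within a factor of two, the algorithm then needs one sparse Cholesky decomposition and the equivalent of $\tilde O(n^{3/8})$ triangular solves. With two decompositions, $\tilde O(n^{1/4})$ solves suffice. On two- and three-dimensional grids, the first variant costs $1+o(1)$ times as much as one decomposition. A third variant needs $\tilde O(n\tau^2)$ operations if each column of the Cholesky factor has at most $\tau$ nonzeros.

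Estimating the violation takes $O(1)$ further decompositions unless it is superpolynomially small relative to the matrix, and a doubly logarithmic number in any case. All results concern exact arithmetic.

## 1 Introduction

Estimated correlation matrices and Hessians in Newton-type methods often have to be replaced by nearby positive semidefinite matrices. Methods that find the nearest such matrix are much more expensive than a sparse Cholesky decomposition. Methods that cost about as much as a decomposition do not guarantee an error close to the minimum. This paper shows that, for sparse matrices, both properties can be had together.

Section 2 presents the algorithm and proves its correctness. Section 3 describes how its subproblems are solved and bounds its cost. Section 4 concludes.

### 1.1 Objectives of approximation algorithms

Reimer [1] lists seven objectives for an approximation $B$ of a Hermitian matrix $A\in\mathbb C^{n\times n}$:

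- **(O1)** positive semidefiniteness,
- **(O2)** a small error,
- **(O3)** a small condition number,
- **(O4)** at most $O(n^2)$ operations beyond one Cholesky decomposition,
- **(O5)** $O(n)$ additional storage,
- **(O6)** preservation of zeros,
- **(O7)** a prescribable diagonal.

In [1], (O2) is qualitative. Here it is measured against the best matrix that satisfies the constraints.

Let $n\ge2$. Let $G$ be a symmetric set of matrix positions that contains the diagonal and has at most $\Delta$ positions in each row. Let $\mathcal A$ be the affine space of Hermitian matrices that agree with $A$ outside $G$. For bounds $x_i\le y_i$, where $x_i=-\infty$ is allowed, and a number $0\le l<\min_i y_i$, define
$$
\mathcal B=\{B\in\mathcal A:\ B\succeq lI,\ \ x_i\le B_{ii}\le y_i\text{ for all }i\},
\qquad r=\min_{B\in\mathcal B}\|B-A\|_F .
$$
One of the following two settings is assumed throughout. In both, $\mathcal B$ is nonempty.

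- **(S)** $A$ vanishes outside $G$ and all $y_i$ are finite. Put $\theta=\max_{(i,j)\in G}(y_i-l)/(y_j-l)$.
- **(U)** All $y_i$ are infinite and $A$ is arbitrary. Put $\theta=1$.

The nearest correlation matrix with a given sparsity pattern is the case $x_i=y_i=1$ of (S), with $\theta=1$. The smallest nonnegative diagonal modification of $A$, which is the type of modification made by the algorithms in [2, 3], is a case of (U) with $\Delta=1$.

The precise form of (O2) is, for a given $0<\varepsilon\le1$,
$$
B\in\mathcal B,\qquad \|B-A\|_F\le(1+\varepsilon)\,r. \tag{1}
$$
This includes (O1) and (O7), and also (O6) when $G$ lies in the pattern of $A$ together with the diagonal. The parameter $l$ controls (O3).

To measure cost, fix an elimination ordering. Let $L$ be the Cholesky factor for the union of $G$ and the pattern of $A$, and let $\tau_j$ be the number of nonzeros in its $j$th column. Put $|L|=\sum_j\tau_j$ and $\tau=\max_j\tau_j$. A decomposition costs $T=\Theta(\sum_j\tau_j^2)$ operations, and a triangular solve costs $O(|L|)$.

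Arithmetic operations, comparisons, square roots and Gaussian samples have unit cost. The symbol $\tilde O$ hides powers of $\log(n\theta/\varepsilon)$. *With high probability* means with probability at least $1-n^{-k}$ for any fixed $k$.

### 1.2 Existing approximation methods

The unconstrained nearest positive semidefinite matrix is obtained from an eigendecomposition [6]. Methods for the nearest correlation matrix and for further linear constraints [7, 8, 9] use an eigendecomposition in every iteration.

Sun and Vandenberghe [11] exploit sparsity through clique decompositions. Their first-order methods are the closest earlier work on the problem itself. To my knowledge, they have no bound for the relative error (1) at a cost comparable to $T$.

Interior point methods solve semidefinite programs of treewidth $\tau$ in $\tilde O(n^{1.5}\tau^{6.5})$ operations [12] or $\tilde O(n\tau^{2\omega+1/2})$ operations [13], where $\omega\ge2$ is the matrix multiplication exponent. For general sparse programs with $\Theta(n)$ constraints, a recent bound is about $n^{2.9}$ [14]. These methods depend only logarithmically on the accuracy. On a two-dimensional grid, however, all three bounds exceed $n^{2.8}$, whereas $T=\Theta(n^{3/2})$.

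Modified Cholesky algorithms [1–5] are cheap, but their error bounds involve either the size of the entries of $A$ or the condition number of a triangular factor. In particular, the bound in [1] does not tend to zero with $r$.

Shifting the diagonal or shrinking towards the identity [10] can lose a factor of order $\sqrt n$. For example, let $A$ be tridiagonal with unit diagonal, $A_{12}=2$, $A_{23}=0$, and all other off-diagonal values equal to $1/4$. For $l=0$ the optimal error is at most $\sqrt2$, while both methods have error $\Omega(\sqrt n)$.

The new algorithm achieves (1) with high probability. Given an estimate of the initial constraint violation, whose cost is bounded in Lemma 9, it can be run at any of the following costs (Theorem 3):
$$
T+\tilde O(\Gamma n^{3/8}|L|),\qquad 2T+\tilde O(\Gamma n^{1/4}|L|),\qquad \tilde O(\theta\Delta^2\varepsilon^{-2}n\tau^2),
\qquad\text{where }\Gamma=(\theta\Delta/\varepsilon)^{5/2}.
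$$
These bounds do not depend on the entries of $A$ or on the size of $r$. I know of no earlier method with the guarantee (1) at such a cost.

Several ingredients come from elsewhere.

- The outer iteration is Haugazeau's projection method; see [17].
- Restoring a diagonal by scaling is standard and is described in [1].
- A gradually decreasing shift is used for other semidefinite programs in [16], and traces of matrix powers are used as potentials in [19].
- The Gaussian moment comparison in Lemma 3 is the mechanism behind rounding for the $L_p$ Grothendieck problem [18, Section 5].
- The telescoping in Lemma 4 is that of implicit online learning [20].
- The third cost bound relies on the solver of Dong, Lee and Ye [15].

## 2 The approximation algorithm

Subtracting $lI$ from $A$ and $l$ from all bounds reduces the problem to $l=0$. This is assumed from now on, unless $l$ is mentioned explicitly.

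For Hermitian matrices write $\langle X,Y\rangle=\operatorname{tr}(XY)$. For a vector $z$, let $|z|^2$ be the vector with entries $|z_i|^2$. Its Euclidean norm is $\|z\|_4^2$.

Let $\operatorname{clip}(M)$ be the matrix obtained by moving each $M_{ii}$ to the nearest point of $[x_i,y_i]$. Define
$$
d(M)=\|M-\operatorname{clip}(M)\|_F,\quad
\gamma=\max\{0,-\lambda_{\min}(A)\},\quad
\nu=\max\{\gamma,d(A)\},\quad
\beta=\sqrt{2\theta\Delta}.
$$
The number $\nu$ is the *initial constraint violation*. Clearly $\nu\le r$.

### 2.1 The MATRIX and the DIAGONAL algorithm

The algorithm MATRIX approaches $\mathcal B$ from outside, so its iterate $M$ is never farther from $A$ than the optimum. In each iteration, DIAGONAL returns one of two objects:

- a small diagonal correction that makes $M$ positive semidefinite, or
- a *cut*, that is, a vector $z$ with $z^HMz<-\eta\|z\|_4^2$.

A correction ends the run. A cut moves $M$ towards $\mathcal B$ by an amount that depends on $n$ only through logarithms. This is the reason for using the $4$-norm.

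Fix an integer $\Lambda=\lceil C_0\ln(n\theta/\varepsilon)\rceil$, where $C_0$ is a sufficiently large constant. Put
$$
\alpha=2\cdot10^5\Lambda^{5/2},\qquad p=8\Lambda+1,\qquad \xi=\frac1{120\Lambda},\qquad \zeta=\frac{3^{-2p}}{n}.
$$
The constants have not been optimized.

**Algorithm 1: MATRIX**

*Input:* the problem data, $\varepsilon$, and $r_0>0$ with $\gamma/2\le r_0\le r$.

1. Set $M\leftarrow A$.
2. Set $\rho\leftarrow\max\{r_0,\|M-A\|_F\}$, $\ \delta\leftarrow\varepsilon\rho/(2\beta)$ and $m\leftarrow\delta/(\alpha\sqrt\Delta)$.
3. If $d(M)>\delta$, set $U\leftarrow(\operatorname{clip}(M)-M)/d(M)$ and go to line 6.
4. Call DIAGONAL$(M,\delta,9\rho)$. If it returns a correction $s$, return RESTORE$(M,s)$.
5. Otherwise it returns a cut $z$. Let $U$ be $zz^H$ with its entries outside $G$ set to zero, scaled so that $\|U\|_F=1$.
6. Replace $M$ by the point nearest to $A$ in
$$\{X\in\mathcal A:\ \langle M-A,X-M\rangle\ge0,\ \ \langle U,X-M\rangle\ge m\},$$
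and go to line 2.

Line 6 is a projection onto two halfspaces. It needs only a few inner products of matrices supported on $G$.

**Algorithm 2: RESTORE$(M,s)$**

1. Let $\hat M$ be $M$ with its diagonal values replaced by $c_i=\max\{M_{ii}+s_i,\,x_i\}$.
2. Put $t_i=\sqrt{y_i/c_i}$ if $c_i>y_i$, and $t_i=1$ otherwise.
3. Return $\operatorname{diag}(t)\,\hat M\operatorname{diag}(t)$.

DIAGONAL uses only linear systems and a concave problem in one vector. For $N\succ0$, $w\in\mathbb C^n$ and $b>0$, let
$$
\psi(z)=2\operatorname{Re}w^Hz-z^HNz-\tfrac b2\|z\|_4^4,\qquad f(N,w,b)=\max_z\psi(z).
$$
QUARTIC$(N,w,b)$ denotes any procedure that returns $z$ with $\psi(z)\ge f(N,w,b)-\xi$. Note that
$$
0\le f(N,w,b)\le w^HN^{-1}w.
$$

In the next algorithm, every occurrence of $g$ is a new standard Gaussian vector in $\mathbb R^n$.

**Algorithm 3: DIAGONAL$(M,\delta,\lambda_0)$**

*Input:* Hermitian $M$ and $\delta,\lambda_0>0$ with $M\succeq-\frac{\lambda_0}3I$ and $\lambda_0\sqrt n/\delta\le e^\Lambda$.

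1. Set $s\leftarrow0$, $\lambda\leftarrow\lambda_0$ and $\eta\leftarrow\delta/\alpha$.
2. If $\lambda\le\delta/\sqrt n$, return the correction with entries $s_i+\lambda/2$.
3. Set $N\leftarrow I+(M+\operatorname{diag}s)/\lambda$. Choose a Hermitian $\tilde W$ with $(1-\zeta)N^{-1}\preceq\tilde W\preceq(1+\zeta)N^{-1}$.
4. Let $t$ be the mean of $300\Lambda$ samples of $\|\tilde W^{4\Lambda}g\|_2^2$. Set $Z\leftarrow\sqrt{2/t}\,\tilde W^{4\Lambda}$ and $b\leftarrow10\eta^2/\lambda^2$.
5. Repeat $300\Lambda$ times: compute $z\leftarrow$ QUARTIC$(N,Zg,b)$, and return the cut $z$ if $z^HMz<-\eta\|z\|_4^2$.
6. Repeat $2\Lambda$ times: halve $b$, and then perform the following step six times:
$$z\leftarrow\text{QUARTIC}(N,Zg,b),\qquad s\leftarrow s+\lambda b|z|^2,\qquad N\leftarrow N+b\operatorname{diag}|z|^2 .$$
7. Set $\lambda\leftarrow(1-\frac1{18p})\lambda$ and go to line 2.

One pass through lines 3–7 is called a *round*. The operators $\tilde W$ and $Z$ stay fixed during a round and are only applied to vectors. If $A$ is real, the whole computation is real.

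### 2.2 Diagonal values and condition number

The first lemma shows that a small diagonal correction can be converted into a nearby feasible matrix.

**Lemma 1.** *Let $M\in\mathcal A$ and $s\ge0$ satisfy $M+\operatorname{diag}s\succeq0$. Then $B=\mathrm{RESTORE}(M,s)$ lies in $\mathcal B$, and*
$$\|B-M\|_F\le\beta\,(\|s\|_2+d(M)).$$

*Proof.* The matrix $\hat M$ is positive semidefinite, and hence so is $B$. The value $B_{ii}=\min\{c_i,y_i\}$ is the point of $[x_i,y_i]$ nearest to $M_{ii}+s_i$. In setting (S) the scaling preserves the zeros outside $G$, and in setting (U) no scaling occurs. Thus $B\in\mathcal B$.

Put $e_i=s_i+|M_{ii}-\operatorname{clip}(M)_{ii}|$. Then
$$|B_{ii}-M_{ii}|\le e_i,\qquad c_i-y_i\le e_i .$$
This already proves the bound in setting (U).

In setting (S), put $u_i=c_i/y_i$ and consider $(i,j)\in G$ with $i\ne j$ and $u_i\ge u_j$. If $u_i\le1$, the entry is unchanged. Otherwise $|M_{ij}|\le\sqrt{c_ic_j}\le\sqrt{y_iy_j}\,u_i$ and $1-t_it_j\le1-1/u_i$. Hence
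$$
|B_{ij}-M_{ij}|\le\sqrt{y_iy_j}\,(u_i-1)=\sqrt{y_j/y_i}\,(c_i-y_i)\le\sqrt\theta\,e_i .
$$
Summing gives
$$\|B-M\|_F^2\le\theta\sum_{(i,j)\in G}(e_i^2+e_j^2)\le2\theta\Delta\|e\|_2^2,$$
and $\|e\|_2\le\|s\|_2+d(M)$. ∎

Taking $M=A$ and $s_i=\gamma$ shows that
$$
\nu\le r\le2\beta\sqrt n\,\nu. \tag{2}
$$

For the original problem with $l>0$, every matrix satisfying (1) has $\kappa_2(B)\le(\|A\|_2+2r)/l$. In setting (S), it also has $\kappa_2(B)\le\Delta\max_iy_i/l$, because $|B_{ij}|\le\max_iy_i$. For correlation matrices the bound is $\Delta/l$.

### 2.3 Approximation error

The next lemma explains why a cut gives progress.

**Lemma 2.** *Let $M\in\mathcal A$ and $z^HMz<-\eta\|z\|_4^2$ with $\eta>0$. Define $U$ as in line 5 of MATRIX. Then $\langle U,B-M\rangle\ge\eta/\sqrt\Delta$ for all $B\in\mathcal B$.*

*Proof.* Let $U_0$ be the unscaled matrix. Since $B-M$ is supported on $G$ and $B\succeq0$,
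$$\langle U_0,B-M\rangle=z^H(B-M)z>\eta\|z\|_4^2 .$$
Moreover,
$$\|U_0\|_F^2=\sum_{(i,j)\in G}|z_i|^2|z_j|^2\le\tfrac12\sum_{(i,j)\in G}(|z_i|^4+|z_j|^4)\le\Delta\|z\|_4^4. \qquad ∎$$

**Theorem 1.** *Suppose that each call of DIAGONAL returns either a cut or a vector $s\ge0$ with $M+\operatorname{diag}s\succeq0$ and $\|s\|_2\le\delta$. Then $r_0\le\rho\le r$ throughout MATRIX, and its output satisfies (1). It executes line 6 at most*
$$(2J+1)\ln(2r^2/r_0^2)\ \text{ times},\qquad J=4\alpha^2\beta^2\Delta/\varepsilon^2 .$$

*Proof.* The following invariant is maintained:
$$
\langle M-A,B-M\rangle\ge0\quad\text{for all }B\in\mathcal B. \tag{3}
$$
It holds initially.

The matrix $U$ satisfies $\langle U,B-M\rangle\ge m$ on $\mathcal B$. After line 5, this is Lemma 2. After line 3, it follows from the projection property of $\operatorname{clip}$, which gives $\langle U,B-M\rangle\ge d(M)>\delta\ge m$.

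The convex set in line 6 therefore contains $\mathcal B$. The optimality condition for the projection of $A$ onto this set gives (3) for the new iterate $M'$.

Condition (3) implies $\|M-A\|_F\le r$, so $\rho\le r$. At termination, Lemma 1 gives
$$\|B-A\|_F\le\rho+2\beta\delta=(1+\varepsilon)\rho\le(1+\varepsilon)r .$$

The two constraints in line 6 give
$$\|M'-A\|_F^2\ge\|M-A\|_F^2+\|M'-M\|_F^2\ge\|M-A\|_F^2+m^2,$$
and $m^2=\rho^2/J$. The quantity $r_0^2+\|M-A\|_F^2$ is at most $2\rho^2$, so each update multiplies it by at least $1+1/(2J)$. It stays between $r_0^2$ and $2r^2$, which proves the count. ∎

The input conditions of DIAGONAL hold in MATRIX. Indeed, $M\succeq-(\gamma+\rho)I\succeq-3\rho I$, and $\lambda_0\sqrt n/\delta=18\beta\sqrt n/\varepsilon\le e^\Lambda$.

### 2.4 Choice of the diagonal correction

A correction computed from one random vector need not work for another. The next two lemmas overcome this by tracking the cost of the correction that is still missing.

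Fix a matrix $Z$, and let $w=Zg$ and $C=ZZ^H$. For $N\succ0$ and $a>0$, define
$$
F(N,a)=\min_{v\in\mathbb R^n,\ v\ge0}\ \operatorname{tr}\!\big(C(N+\operatorname{diag}v)^{-1}\big)+\frac{\|v\|_2^2}{2a}.
$$
The minimum exists, and $F$ is nonincreasing in $N$ in the semidefinite order.

**Lemma 3.** $F(N,3b)\le\mathbb E\,f(N,w,b)$.

*Proof.* Put $a=3b$, let $v$ be the minimizer, and define $V=(N+\operatorname{diag}v)^{-1}$ and $u_i=(VCV)_{ii}\ge0$. The optimality conditions state that $v_i/a\ge u_i$, with equality if $v_i>0$. If $v_i=0$, they force $u_i=0$. Hence $v=au$.

Take $z=Vw$. Then $\mathbb E|z_i|^2=u_i$, and Fact A in the appendix gives $\mathbb E|z_i|^4\le3u_i^2$. Furthermore,
$$\psi(z)=w^HVw+\sum_iv_i|z_i|^2-\tfrac b2\|z\|_4^4 .$$
Therefore
$$\mathbb E\psi(z)\ge\operatorname{tr}(CV)+a\|u\|_2^2-\tfrac a2\|u\|_2^2=F(N,a). \qquad ∎$$

**Lemma 4.** *Let $N_0\succ0$. For $j=0,\dots,5$, draw an independent copy $w_j$ of $w$ and put*
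$$z_j=\mathrm{QUARTIC}(N_j,w_j,b),\qquad N_{j+1}=N_j+b\operatorname{diag}|z_j|^2 .$$
*Then $\mathbb E\,F(N_6,3b)\le F(N_0,6b)+\xi$.*

*Proof.* Let $v$ attain $F(N_0,6b)$ and put $V=(N_0+\operatorname{diag}v)^{-1}$. Write $N_j=N_0+\operatorname{diag}v_j$, so that $v_0=0$ and $v_{j+1}-v_j=b|z_j|^2$. Then
$$
\begin{aligned}
f(N_j,w_j,b)-\xi
&\le 2\operatorname{Re}w_j^Hz_j-z_j^HV^{-1}z_j+(v-v_j)^T|z_j|^2-\tfrac b2\|z_j\|_4^4\\
&\le w_j^HVw_j+\frac{\|v-v_j\|_2^2-\|v-v_{j+1}\|_2^2}{2b}.
\end{aligned}
$$
Summing and taking expectations gives
$$
\sum_{j=0}^5\mathbb E f(N_j,w_j,b)\le6\operatorname{tr}(CV)+\frac{\|v\|_2^2}{2b}+6\xi=6F(N_0,6b)+6\xi .
$$
The vector $w_j$ is independent of $N_j$. By Lemma 3 and $N_j\preceq N_6$, each term on the left is at least $\mathbb E F(N_6,3b)$. ∎

Thus six steps halve the parameter $a$ while increasing the expectation of $F$ by at most $\xi$.

Progress over a whole round is measured by the potential
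$$\Phi=\operatorname{tr}N^{-p},\qquad N=I+(M+\operatorname{diag}s)/\lambda .$$
Call a round *sound* if the following conditions hold.

1. At its start, $N\succ0$ and $\Phi\le2^p$. In particular, $N\succeq\frac12I$.
2. After line 4, $1\le\operatorname{tr}C\le4$.
3. Given the state after line 4, a single trial in line 5 finds a cut with probability $\pi\le1/300$.

**Lemma 5.** *Suppose that a sound round reaches line 6. After line 7, the new matrix $N$ is positive definite. Conditionally on everything before line 6, the new potential satisfies*
$$\mathbb E\,\Phi_{\rm new}\le\tfrac9{10}\Phi+n(3/2)^p .$$

*Proof.* Let $N$ and $N'$ be the matrices before and after line 6, with inverses $W$ and $W'$. Then $0\prec W'\preceq W\preceq2I$. Let $b_0=10\eta^2/\lambda^2$.

*The test in line 5.* If the vector $z$ of a trial is not a cut, then $z^HNz\ge\|z\|_2^2-(\eta/\lambda)\|z\|_4^2$. Consequently,
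$$\psi(z)\le\|w\|_2^2+\frac{\eta^2}{2b_0\lambda^2}=\|w\|_2^2+\frac1{20}.$$
In every case, $\psi(z)\le2\|w\|_2^2$. Fact A gives $\mathbb E\|w\|_2^4\le3(\operatorname{tr}C)^2$. By Lemma 3 and the Cauchy–Schwarz inequality,
$$
F(N,3b_0)\le(1+\sqrt{3\pi})\operatorname{tr}C+\tfrac1{20}+\xi\le\tfrac{23}{20}\operatorname{tr}C+\xi .
$$

*The updates in line 6.* Put $a=3b_0\,4^{-\Lambda}$. Applying Lemma 4 a total of $2\Lambda$ times gives
$$
\mathbb E F(N',a)\le\tfrac{23}{20}\operatorname{tr}C+(2\Lambda+1)\xi\le\big(\tfrac{23}{20}+\tfrac1{40}\big)\operatorname{tr}C .
$$
Since $\lambda>\delta/\sqrt n$ and $4^\Lambda\ge n$, we have $a\le30/\alpha^2\le1/1280$.

Let $u$ be the diagonal of $W'CW'$, so that $\|u\|_2\le\operatorname{tr}(W'CW')\le4\operatorname{tr}C$. The function $v\mapsto\operatorname{tr}(C(N'+\operatorname{diag}v)^{-1})$ is convex and has gradient $-u$ at zero. Hence
$$
F(N',a)\ge\operatorname{tr}(CW')-\tfrac a2\|u\|_2^2\ge\operatorname{tr}(CW')-\tfrac1{40}\operatorname{tr}C .
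$$
It follows that $\mathbb E\operatorname{tr}(CW')\le\frac65\operatorname{tr}C$. As $C$ is a positive multiple of $\tilde W^{p-1}$,
$$
\mathbb E\operatorname{tr}(\tilde W^{p-1}W')\le\tfrac65\operatorname{tr}\tilde W^{p-1}. \tag{4}
$$

*The potential.* Telescoping gives $\|\tilde W^{p-1}-W^{p-1}\|_2\le2\zeta p\,3^{p-2}\le1/n$. Fact B and (4) therefore yield
$$
\mathbb E\operatorname{tr}W'^p\le\mathbb E\operatorname{tr}(W^{p-1}W')\le\tfrac65\operatorname{tr}W^{p-1}+\tfrac{16}5 .
$$
Every $\mu\ge0$ satisfies $\mu^{p-1}\le\frac23\mu^p+(3/2)^{p-1}$. Thus
$$
\mathbb E\operatorname{tr}W'^p\le\tfrac45\Phi+\tfrac45n(3/2)^p+\tfrac{16}5 .
$$

*Line 7.* This line subtracts $\frac{\lambda}{18p}I$ from $\lambda N'$ and then divides by a smaller value of $\lambda$. Since $N'\succeq\frac12I$, the new matrix is at least $(1-\frac1{9p})N'$. Hence
$$\Phi_{\rm new}\le(1-\tfrac1{9p})^{-p}\operatorname{tr}W'^p\le\tfrac98\operatorname{tr}W'^p .$$
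The claim follows because $n(3/2)^p\ge36$. ∎

A call of QUARTIC made by DIAGONAL is called *regular* if
$$N\succeq\tfrac12I,\qquad \|s\|_2\le\delta/2,\qquad \|w\|_2^2\le20\Lambda .$$

**Theorem 2.** *DIAGONAL performs at most $162\Lambda^2$ rounds. With probability $1-O(\Lambda^3e^{-\Lambda})$, all its calls of QUARTIC are regular, and it returns either a cut or a vector $s\ge0$ with $M+\operatorname{diag}s\succeq0$ and $\|s\|_2\le\delta$.*

*Proof.* After $18p\Lambda\le162\Lambda^2$ rounds, $\lambda\le\lambda_0e^{-\Lambda}\le\delta/\sqrt n$. This proves the first claim.

Initially $N\succeq\frac23I$, so $\Phi_0\le n(3/2)^p\le2^p$. Let $\mathcal E_j$ be the event that the first $j$ rounds are completed and sound. Let $\Phi_j$ be the potential after round $j$. Soundness is determined before line 6, so Lemma 5 and induction give
$$\mathbb E[\Phi_j\mathbf 1_{\mathcal E_j}]\le10n(3/2)^p .$$
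By Markov's inequality,
$$\Pr(\mathcal E_j\text{ and }\Phi_j>2^p)\le10n(3/4)^p\le e^{-\Lambda}.$$

Consider a round in which condition 1 holds. The remaining exceptional events are bounded as follows.

- By Fact A, $t$ is within a factor of two of $\operatorname{tr}\tilde W^{p-1}$, except with probability $2e^{-\Lambda}$. This gives condition 2.
- If condition 3 fails, line 5 returns a cut, except with probability $(1-1/300)^{300\Lambda}\le e^{-\Lambda}$.
- Under condition 2, each of the at most $312\Lambda$ vectors $w$ satisfies $\|w\|_2^2\le20\Lambda$, except with probability $e^{-\Lambda}$. This is again Fact A.

The union of all these events has probability $O(\Lambda^3e^{-\Lambda})$. Outside it, every completed round is sound and ends with $\Phi\le2^p$.

It remains to bound $s$. In line 6, $\psi(z)\ge-\xi$, so
$$\tfrac b2\|z\|_4^4\le2\|w\|_2^2+\xi\le41\Lambda .$$
After the $j$th halving of $b$, one step therefore changes $s$ by at most
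$$\lambda b\|z\|_4^2\le\lambda\sqrt{82\Lambda b}=\sqrt{820\Lambda}\;2^{-j/2}\eta .$$
A round changes $s$ by at most $420\sqrt\Lambda\,\eta$. Hence
$$\|s\|_2\le162\cdot420\,\Lambda^{5/2}\eta\le\delta/2$$
throughout, and all calls are regular.

If no cut is returned, the final bound $\Phi\le2^p$ gives $M+\operatorname{diag}s+\frac\lambda2I\succeq0$. The returned correction has norm at most $\delta/2+\sqrt n\,\lambda/2\le\delta$. ∎

An implementation of QUARTIC therefore has to be correct only on regular calls. For the analysis it can be extended by the exact maximizer on all other calls, which does not change a run before its first irregular call. Likewise, $\tilde W$ is needed only when $N\succeq\frac12I$ and $\|s\|_2\le\delta/2$.

## 3 Implementation and complexity

### 3.1 Solving the quartic problems

Consider a regular call. Let $z^*$ be the maximizer of $\psi$, and put $c=\delta/\lambda$ and $\xi'=\xi/(37n)$. Write $\|e\|_N^2=e^HNe$.

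**Lemma 6.** *We have $b|z_i^*|^2\le c$ for all $i$. Every $z$ with $\|z-z^*\|_N^2\le\xi'$ is a valid output of QUARTIC.*

*Proof.* From $\psi(z^*)\ge0$ we get $\frac b2\|z^*\|_4^4\le40\Lambda$. Hence
$$b|z_i^*|^2\le\sqrt{80\Lambda b}\le\sqrt{800\Lambda}\,\eta/\lambda\le c .$$

Put $e=z-z^*$, so that $\|e\|_2^2\le2\xi'\le2$. On $\mathbb C=\mathbb R^2$, the Hessian of $\frac b2|t|^4$ has norm $6b|t|^2$. On the segment from $z_i^*$ to $z_i$, this norm is at most $12c+24b$. Since $c\le n$ and $b\le n$, Taylor's formula gives
$$\psi(z^*)-\psi(z)\le\|e\|_N^2+(6c+12b)\|e\|_2^2\le37n\xi'=\xi. \qquad ∎$$

The next lemma shows that one fixed decomposition serves as a preconditioner for all subproblems.

**Lemma 7.** *Let $P=A+\sigma I$ with $\sigma>0$ and $\sigma\ge2\gamma$. Suppose that $M\in\mathcal A$, $\|M-A\|_2\le h$ and $\lambda_0\le9(\sigma+h)$. Put*
$$\kappa=231\sqrt n\,\frac{(\sigma+h)(\sigma+h+\delta)}{\sigma\delta}.$$
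*Given the Cholesky factor of $P$, DIAGONAL can be implemented with $\tilde O(\sqrt\kappa\,|L|)$ operations, on the event of Theorem 2.*

*Proof.* We have $P\succeq\frac\sigma2I$, $N\succeq\frac12I$ and
$$\lambda N=P+(M-A)+\operatorname{diag}s+(\lambda-\sigma)I .$$
Therefore
$$
P\preceq\lambda N+(\sigma+h)I\preceq11(\sigma+h)N
$$
and
$$
\lambda(N+3cI)\preceq P+10(\sigma+h+\delta)I\preceq\frac{21(\sigma+h+\delta)}\sigma P .
$$
Since $\lambda>\delta/\sqrt n$, the number $\mu=1/(11(\sigma+h))$ satisfies
$$
\mu P\preceq N\preceq N+3cI\preceq\kappa\mu P. \tag{5}
$$
By Fact C, Chebyshev iteration provides the operator $\tilde W$ with $O(\sqrt\kappa\,\Lambda)$ steps per application.

For QUARTIC, define
$$
H(t)=\begin{cases}\frac b2|t|^4&\text{if }b|t|^2\le c,\\[2pt] c|t|^2-\frac{c^2}{2b}&\text{otherwise.}\end{cases}
$$
This function is convex and has a $6c$-Lipschitz gradient. By Lemma 6, the function
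$$Q(z)=z^HNz+\sum_iH(z_i)-2\operatorname{Re}w^Hz$$
has zero gradient at $z^*$. It satisfies $Q(z)-Q(z^*)\ge\|z-z^*\|_N^2$ and $Q(0)-Q(z^*)\le40\Lambda$.

By (5), $Q$ is strongly convex and smooth in the norm defined by $P$, with ratio at most $\kappa$. By Fact C, $O(\sqrt\kappa\,\Lambda)$ accelerated gradient steps reach the accuracy required in Lemma 6.

Each step of either iteration needs one product with $N$ and one solve with $P$, and so costs $O(|L|)$. There are $O(\Lambda^4)$ applications of $\tilde W$ and $O(\Lambda^3)$ calls of QUARTIC. ∎

For patterns of small width, a different solver is faster.

**Lemma 8.** *For $M\in\mathcal A$, DIAGONAL can be implemented with $\tilde O(n\tau^2)$ operations. The failure probability in Theorem 2 remains $O(\Lambda^3e^{-\Lambda})$.*

*Proof.* Compute $N=RR^H$ whenever it is needed, and take $\tilde W=N^{-1}$. For QUARTIC, put
$$\varphi(u)=\max_t\big(2\operatorname{Re}\bar ut-\tfrac b2|t|^4\big)=\tfrac32b^{-1/3}|u|^{4/3}$$
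and consider the problem
$$
\text{minimize }\ \|v\|_2^2+\sum_i\varphi(u_i)\quad\text{subject to}\quad Rv+u=w. \tag{6}
$$
Substituting $w=Rv+u$ into $\psi(z^*)$ shows that the objective at any feasible point is at least $\psi(z^*)+\|v-R^Hz^*\|_2^2$. The value $\psi(z^*)$ is attained at $v=R^Hz^*$, $u_i=b|z_i^*|^2z_i^*$. This point is feasible because $\nabla\psi(z^*)=0$.

A feasible point within $\xi'$ of the minimum therefore gives $z=R^{-H}v$ with $\|z-z^*\|_N^2\le\xi'$.

To apply Fact D, separate real and imaginary parts and introduce the three-dimensional convex blocks
$$|v_j|^2\le t_j\le\bar t,\qquad \varphi(u_i)\le t_i'\le\bar t,$$
where $\bar t=4\max\{40\Lambda,\varphi(\|w\|_2+1)\}$. The objective becomes $\sum_jt_j+\sum_it_i'$. The caps do not exclude the optimum, whose value is at most $40\Lambda$.

The point $v=0$, $u=w$, $t_j=t_i'=\bar t/2$ is feasible, and the unit ball around it lies in the product of the blocks. Since $e^{-O(\Lambda)}\le b\le n$, this product has diameter $e^{O(\Lambda)}$.

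The constraint matrix has full row rank. Two of its rows meet a common block only if their indices occur in a common column of $[R\ \ I]$. The elimination tree, with the column patterns of $R$ as bags, thus gives a tree decomposition of width at most $2\tau$.

Fact D now solves (6) in expected time $\tilde O(n\tau^2)$. Restart the solver whenever it exceeds twice its expected time bound. Then $O(\Lambda)$ attempts suffice, except with probability $e^{-\Lambda}$. ∎

### 3.2 Complexity

The main theorem combines these bounds.

**Theorem 3.** *Assume (S) or (U), and let $0<\varepsilon\le1$. Suppose that $r>0$ and that a number $r_0$ with $\nu/2\le r_0\le\nu$ is given. Put $\Gamma=(\theta\Delta/\varepsilon)^{5/2}$. With high probability, a matrix $B\in\mathcal B$ with*
$$\|B-A\|_F\le(1+\varepsilon)\min_{X\in\mathcal B}\|X-A\|_F$$
*can be computed at any one of the following costs:*

*(a) one Cholesky decomposition and $\tilde O(\Gamma n^{3/8}|L|)$ further operations;*

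*(b) two Cholesky decompositions and $\tilde O(\Gamma n^{1/4}|L|)$ further operations;*

*(c) $\tilde O(\theta\Delta^2\varepsilon^{-2}n\tau^2)$ operations.*

*Variants (a) and (b) store $O(|L|)$ numbers.*

*Proof.* By (2), $\gamma/2\le r_0\le r\le4\beta\sqrt n\,r_0$. Theorem 1 thus bounds the number of iterations by $\tilde O(\beta^2\Delta\varepsilon^{-2})$. For sufficiently large $C_0$, Theorem 2 and a union bound show that all calls of DIAGONAL succeed with high probability. The remaining work is $O(|L|)$ per iteration. Lemma 8 now proves (c).

For (a) and (b), apply Lemma 7 with $h=\rho$ and $\delta=\varepsilon\rho/(2\beta)$. For any $\sigma\ge2\gamma$, this gives
$$
\kappa=O\!\Big(\frac{\beta\sqrt n}\varepsilon\Big(\frac\sigma\rho+\frac\rho\sigma\Big)\Big). \tag{7}
$$

*Proof of (a).* Decompose $A+\sigma I$ with $\sigma=4(\beta\sqrt n)^{1/2}r_0\ge2\gamma$. Since $r_0\le\rho\le4\beta\sqrt n\,r_0$, equation (7) gives
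$$\sqrt\kappa=O(\beta^{3/4}\varepsilon^{-1/2}n^{3/8}).$$
The further work is $\tilde O(\beta^{11/4}\Delta\,\varepsilon^{-5/2}n^{3/8}|L|)$, which is within the stated bound.

*Proof of (b).* The first decomposition is used to improve $r_0$. Decompose $A+4r_0I$ and call DIAGONAL$(A,\delta,9r_0)$ for $\delta=r_0,2r_0,4r_0,\dots$ until a correction is returned, say for $\delta=\delta_1$. This happens at the latest when $\delta\ge9\sqrt n\,r_0$. For these calls, Lemma 7 applies with $h=0$ and $\kappa=O(\sqrt n)$.

Lemma 1 and $d(A)\le2r_0$ give $r\le3\beta\delta_1$. If $\delta_1>r_0$, the preceding call returned a cut, and Lemma 2 gives $r\ge\delta_1/(2\alpha\sqrt\Delta)$. In either case,
$$r_1=\max\Big\{r_0,\frac{\delta_1}{2\alpha\sqrt\Delta}\Big\}
\quad\text{satisfies}\quad r_1\le r\le6\alpha\beta\sqrt\Delta\,r_1 .$$

Now decompose $A+\sigma I$ with $\sigma=4(\alpha\beta\sqrt\Delta)^{1/2}r_1$, and run MATRIX with $r_1$ in place of $r_0$. Equation (7) gives
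$$\sqrt\kappa=\tilde O(\beta^{3/4}\Delta^{1/8}\varepsilon^{-1/2}n^{1/4}).$$
The further work is $\tilde O(\beta^{11/4}\Delta^{9/8}\varepsilon^{-5/2}n^{1/4}|L|)$, and $\beta^{11/4}\Delta^{9/8}=O((\theta\Delta)^{5/2})$.

Both variants store one factor, a constant number of sparse matrices and a constant number of vectors. ∎

### 3.3 The initial estimate

It remains to compute $r_0$. If $\nu=0$, then $A\in\mathcal B$ and no approximation is needed. Otherwise put $\chi=\max\{1,\|A\|_\infty/\nu\}$, where $\|\cdot\|_\infty$ is the maximum absolute row sum.

**Lemma 9.** *One attempted decomposition decides whether $\nu=0$. If $\nu>0$, a number $r_0\in[\nu/2,\nu]$ can be found deterministically with $O(\log\log(16\chi))$ attempted decompositions. If $\chi\le n^{O(1)}$, it can be found with high probability using $O(1)$ decompositions and $\tilde O(n^{1/4}|L|)$ further operations.*

*Proof.* In exact arithmetic, an attempted Cholesky decomposition tests positive semidefiniteness, provided that a zero pivot is accepted when its remaining column vanishes.

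Test $A+d(A)I$ first. If it is positive semidefinite, then $\nu=d(A)$ is known exactly. Otherwise $\nu=\gamma>0$.

For the deterministic bound, find the least integer $j\ge1$ for which $A+2^{-j}\|A\|_\infty I$ is not positive semidefinite. Doubling and bisection on $j$ need $O(\log\log(16\chi))$ tests. Take $r_0=2^{-j}\|A\|_\infty$.

For the randomized bound, start with $\sigma=2\|A\|_\infty\ge2\gamma$ and decompose $A+\sigma I$. The largest eigenvalue of $\sigma(A+\sigma I)^{-1}$ is $\mu=\sigma/(\sigma-\gamma)\ge1$.

Put $e=1/(8\sqrt n)$. By Fact E, $\tilde O(n^{1/4})$ Lanczos steps give $\tilde\mu\in[(1-e)\mu,\mu]$ with high probability. Then $\tilde\gamma=\sigma(1-1/\tilde\mu)$ lies in $[\gamma-2e\sigma,\gamma]$.

If $\tilde\gamma\ge2e\sigma$, take $r_0=\tilde\gamma$. Otherwise $\gamma<4e\sigma$, and the step can be repeated with $\sigma/\sqrt n\ge2\gamma$ in place of $\sigma$. There are at most $1+2\log\chi/\log n$ such steps. ∎

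### 3.4 Comparison with a Cholesky decomposition

The following consequences relate Theorem 3 to objective (O4).

**Corollary 1.** *Under the assumptions of Theorem 3, including the given estimate $r_0$, the guarantee (1) is attained with high probability at the following costs.*

1. *For every pattern and ordering with $\theta\Delta/\varepsilon\le n^{1/21}$, the cost is $(1+o(1))T+o(n^2)$.*
2. *For regular two- and three-dimensional grids in nested dissection order, with $\theta$ and $\varepsilon$ fixed, the cost is $(1+o(1))T$. The work beyond one decomposition is $\tilde O(n^{11/8})$ and $\tilde O(n^{41/24})$, respectively.*
3. *For any dense real symmetric matrix, a nonnegative diagonal modification that makes it positive semidefinite and has Frobenius norm within a factor $1+\varepsilon$ of the minimum costs $\frac13n^3+\tilde O(\varepsilon^{-5/2}n^{19/8})$.*

*Proof.* All three statements use variant (a).

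By the Cauchy–Schwarz inequality, $|L|=O(\sqrt{nT})$. The further work is therefore
$$\tilde O(\Gamma n^{7/8}\sqrt T)\le T/\log n+\tilde O(\Gamma^2n^{7/4}).$$
In the first statement, $\Gamma^2\le n^{5/21}$, and $5/21<1/4$.

Nested dissection [24] gives $T=\Theta(n^{3/2})$ and $|L|=O(n\log n)$ in two dimensions. In three dimensions it gives $T=\Theta(n^2)$ and $|L|=O(n^{4/3})$. This proves the second statement.

For the third statement, use setting (U) with $G$ equal to the diagonal and $x_i=A_{ii}$. ∎

On the two-dimensional grid, the cost is thus of order $n^{3/2}$, compared with more than $n^{2.8}$ for the interior point bounds in Section 1.2. For fixed $\theta$, $\Delta$ and $\varepsilon$, variant (c) has the factor $\tau^2$ of sparse elimination in place of the factor $\tau^{2\omega+1/2}$ in [13]. The price in both comparisons is a polynomial dependence on $1/\varepsilon$.

## 4 Conclusions

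For patterns with boundedly many nonzeros per row, the nearest sparse correlation matrix can be approximated within any fixed factor $1+\varepsilon$ using one Cholesky decomposition and $\tilde O(n^{3/8})$ solves, once the initial violation has been estimated. The approximation preserves the pattern and the diagonal exactly, and its condition number can be bounded in advance. The same cost bound holds for general diagonal bounds with bounded $\theta$, and for diagonal modifications of arbitrary matrices.

The result has several limits.

- The cost grows polynomially with $\Delta$, $\theta$ and $1/\varepsilon$. No gain is claimed when all entries of a dense matrix may change.
- Given $r_0$, (O4) holds literally on the grids above. For general patterns it is proved in the weaker form of Corollary 1.
- The storage is that of a sparse Cholesky factor, which can exceed the allowance in (O5).
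- A factor of $B$ is not a byproduct and requires another decomposition.
- The constants are large. Rounding errors have not been analysed, and no numerical experiments were performed.

## A Appendix

**Fact A** (Gaussian quadratic forms). Let $X=\sum_ia_ig_i^2$, where $a_i\ge0$ and the $g_i$ are independent standard Gaussians. Then $\mathbb EX^2=\|a\|_1^2+2\|a\|_2^2\le3(\mathbb EX)^2$. By [21, Lemma 1], each of the events
$$X-\mathbb EX>2\|a\|_2\sqrt\Lambda+2\|a\|_\infty\Lambda,\qquad X-\mathbb EX<-2\|a\|_2\sqrt\Lambda$$
has probability at most $e^{-\Lambda}$.

For any complex matrix $Z$ and real Gaussian vector $g$, the variable $\|Zg\|_2^2=g^T\operatorname{Re}(Z^HZ)g$ has this form. It is therefore at most $5\Lambda$ times its mean, except with probability $e^{-\Lambda}$. The average of $300\Lambda$ independent copies is within a factor of two of its mean, except with probability $2e^{-\Lambda}$.

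**Fact B.** If $0\preceq W'\preceq W$ and $p\ge2$, then $\operatorname{tr}W'^p\le\operatorname{tr}(W^{p-1}W')$.

*Proof.* Let $(\mu_i,e_i)$ be orthonormal eigenpairs of $W'$. Jensen's inequality gives
$$e_i^HW^{p-1}e_i\ge(e_i^HWe_i)^{p-1}\ge\mu_i^{p-1}.$$
Multiply by $\mu_i$ and sum. ∎

**Fact C** (iterative methods). Suppose that $0\prec\mu P\preceq N\preceq\kappa\mu P$. Then $O(\sqrt\kappa\log(2/\zeta))$ steps of preconditioned Chebyshev iteration, started at zero, apply a Hermitian linear operator that lies between $(1-\zeta)N^{-1}$ and $(1+\zeta)N^{-1}$ [25, Chapter 12].

For a $\mu$-strongly convex function with $\kappa\mu$-Lipschitz gradient, $j$ accelerated gradient steps reduce the objective gap to at most $2(1-\kappa^{-1/2})^j$ times its initial value [22, Section 2.2].

**Fact D** ([15, Theorem 1.3]). Consider minimizing $c^Tx$ subject to $Ex=e$ and $x\in K=\prod_iK_i$. Assume the following.

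- $E$ has full row rank and $O(n)$ columns.
- Each $K_i$ is convex, has dimension $O(1)$, and has a constant-time membership test.
- $K$ has diameter $D$ and contains a unit ball around a given solution of $Ex=e$.
- A tree decomposition of width $\tau$ is given for the graph that joins two rows of $E$ when both are nonzero on a common block.

Then, for $0<\epsilon\le1/2$, a feasible point with objective gap at most $\epsilon\|c\|_2D$ can be found in expected time $\tilde O(n\tau^2\log D\,\log(D/\epsilon))$.

**Fact E** ([23]). For a real positive definite matrix of order $n$ with largest eigenvalue $\mu$, $j$ Lanczos steps from a uniformly random unit vector give an estimate $\tilde\mu\le\mu$ with
$$\Pr\big(\tilde\mu<(1-e)\mu\big)\le1.648\sqrt n\,\exp\big(-\sqrt e\,(2j-1)\big)\qquad(0<e<1).$$
A complex Hermitian matrix is handled through its real representation of order $2n$.

## References

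1. J. Reimer. Approximation of Hermitian matrices by positive semidefinite matrices using modified Cholesky decompositions. arXiv:1806.03196.
2. P. E. Gill, W. Murray. Newton-type methods for unconstrained and linearly constrained optimization. *Math. Program.* 7 (1974), 311–350.
3. R. B. Schnabel, E. Eskow. A revised modified Cholesky factorization algorithm. *SIAM J. Optim.* 9 (1999), 1135–1148.
4. S. H. Cheng, N. J. Higham. A modified Cholesky algorithm based on a symmetric indefinite factorization. *SIAM J. Matrix Anal. Appl.* 19 (1998), 1097–1110.
5. H.-r. Fang, D. P. O'Leary. Modified Cholesky algorithms: a catalog with new approaches. *Math. Program.* 115 (2008), 319–349.
6. N. J. Higham. Computing a nearest symmetric positive semidefinite matrix. *Linear Algebra Appl.* 103 (1988), 103–118.
7. N. J. Higham. Computing the nearest correlation matrix: a problem from finance. *IMA J. Numer. Anal.* 22 (2002), 329–343.
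8. H. Qi, D. Sun. A quadratically convergent Newton method for computing the nearest correlation matrix. *SIAM J. Matrix Anal. Appl.* 28 (2006), 360–385.
9. S. Boyd, L. Xiao. Least-squares covariance matrix adjustment. *SIAM J. Matrix Anal. Appl.* 27 (2005), 532–546.
10. N. J. Higham, N. Strabić, V. Šego. Restoring definiteness via shrinking, with an application to correlation matrices with a fixed block. *SIAM Rev.* 58 (2016), 245–263.
11. Y. Sun, L. Vandenberghe. Decomposition methods for sparse matrix nearness problems. *SIAM J. Matrix Anal. Appl.* 36 (2015), 1691–1717.
12. R. Y. Zhang, J. Lavaei. Sparse semidefinite programs with guaranteed near-linear time complexity via dualized clique tree conversion. arXiv:1710.03475.
13. Y. Gu, Z. Song. A faster small treewidth SDP solver. arXiv:2211.06033.
14. Z. Song, R. Zhang. Semidefinite programming faster than $n^{3.5}$. arXiv:2612.33657.
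15. S. Dong, Y. T. Lee, G. Ye. A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. arXiv:2011.05365, version of July 2021.
16. A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265.
17. H. H. Bauschke, P. L. Combettes. A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. *Math. Oper. Res.* 26 (2001), 248–264.
18. S. Khot, A. Naor. Grothendieck-type inequalities in combinatorial optimization. arXiv:1108.2464.
19. A. Jambulapati, J. Li, K. Tian. Robust sub-Gaussian principal component analysis and width-independent Schatten packing. *NeurIPS*, 2020.
20. B. Kulis, P. L. Bartlett. Implicit online learning. *ICML*, 2010.
21. B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28 (2000), 1302–1338.
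22. Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.
23. J. Kuczyński, H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.* 13 (1992), 1094–1122.
24. A. George. Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.* 10 (1973), 345–363. For three dimensions, see T. A. Davis, *Direct Methods for Sparse Linear Systems*, SIAM, 2006, Chapter 7.
25. Y. Saad. *Iterative Methods for Sparse Linear Systems*, 2nd ed. SIAM, 2003.
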